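# Nesterov acceleration despite very unlucky gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance of gradient estimates is proportional to the squared gradient, methods such as AGNES minimize smooth convex functions at the rate $O(n^{-2})$ in expectation. We ask how small the probability of missing this rate can be made. Assuming only two moments, we show that an error of order $n^{-2}$ can be guaranteed with failure probability $\exp(-n^b)$ if and only if $b<1$. For strongly convex functions with condition number $\kappa$, we lower the cost of confidence from $\sqrt\kappa\log(1/\delta)$ to $\kappa^\gamma\log(1/\delta)$ for every $\gamma>0$. No method with the optimal rate can lower it to $o(\log^2\kappa)\log(1/\delta)$. The upper bounds are attained by nested momentum loops which verify their own steps.

## 1 Introduction

Large models are usually trained only once, so the behavior of a single run of a stochastic optimizer matters more than its average. In overparametrized learning, the gradient noise vanishes at global minimizers. A common model for this is *multiplicative noise*, whose standard deviation is at most $\sigma$ times the norm of the gradient.

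Vaswani et al. (2019) and Gupta, Siegel and Wojtowytsch (2024) prove that acceleration survives such noise for every $\sigma$. After $N$ gradient estimates, the AGNES method of the latter authors has expected error $O(n^{-2})$, where $n=N/(1+\sigma^2)$. By Markov's inequality, the error is $O(n^{-2}\delta^{-1})$ with probability $1-\delta$. The usual ways of boosting confidence still multiply the running time by $\log(1/\delta)$.

Yet a run of length $n$ contains enough samples to estimate one gradient with failure probability $e^{-cn}$. Can the accelerated rate itself be made this reliable, at the cost of only a constant factor? We find that it almost can.

1. Methods which combine gradient estimates linearly, including AGNES with any batch sizes, can fail completely with probability at least $cN^{-10}$.
2. We introduce Nested Acceleration with VErification (NAVE). For every $b<1$, it achieves error $O(n^{-2})$ with failure probability $\exp(-n^b)$. There is *no logarithmic loss and no additional moment assumption*.
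3. For strongly convex objectives, NAVE needs $O\big((1+\sigma^2)(\sqrt\kappa\log\frac1\varepsilon+\kappa^\gamma\log\frac1\delta)\big)$ estimates, for every $\gamma>0$.
4. The endpoints $b=1$ and $\gamma=0$ are *impossible for every algorithm*, even on quadratic objectives.

## 2 Literature Review

**Acceleration with multiplicative noise.** Beyond the bounds in expectation above, Hermant et al. (2025) obtain asymptotic almost sure rates. Two recent works give high probability bounds in more general models. Specialized to multiplicative noise, Yu and Lin (2026) obtain error $\tilde O(N^{-2}+\sigma N^{-1/2})$ under sub-Gaussian tails. The clipped method of Lobanov et al. (2026) allows heavy tails, but its complexity contains a term $\tilde O(\sigma^2LR^2/\varepsilon)$, where $R$ bounds the distance to a minimizer.

**High probability bounds.** For additive noise, confidence is obtained by clipping (Gorbunov et al., 2020; Sadiev et al., 2023) or by robust selection within proximal steps (Davis et al., 2021). In these bounds, $\log(1/\delta)$ multiplies the accelerated term. Gürbüzbalaban et al. (2025) study large deviations of momentum methods, and van Parys (2026) finds the optimal failure exponent for stochastic subgradient methods.

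**Deterministic relative errors.** Vasin et al. (2026) show that acceleration tolerates relative errors of size $\kappa^{-1/4}$. Lemma 10 below is a proximal counterpart. Vasin and Gasnikov (2026) show that methods confined to the span of their gradients lose the optimal rate once the error is much larger than $1/\log\kappa$. They use complex spectra, as do Azizian et al. (2020). Our Lemma 12 is a variant of their construction. We turn it into a rare event of an *unbiased* oracle and treat arbitrary randomized algorithms. For this we also use random erasures and random embeddings, as in Arjevani et al. (2023).

**Ingredients of the algorithm.** Accelerated proximal steps with relative residuals are due to Monteiro and Svaiter (2013). Increasing regularization to obtain small gradients follows Allen-Zhu (2018) and Lan et al. (2023). The median estimator goes back to Nemirovski and Yudin (1983). Hierarchical checking is familiar from interactive coding (Schulman, 1992), and trust regions with unreliable steps are analyzed by Gratton et al. (2018). Our contribution is a recursion which raises the failure exponent while preserving the order of the cost.

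## 3 Algorithm and Convergence Guarantees

### 3.1 Assumptions

We work in the convex setting of Gupta et al. (2024), with a fixed initial point $X_0$.

1. The objective $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz.
2. The measurable estimator $g$ satisfies, for all $x$,
$$\mathbb E_\omega\, g(x,\omega)=\nabla f(x),\qquad \mathbb E_\omega\|g(x,\omega)-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2 .$$

An *algorithm with budget $N$* observes $g(x_k,\omega_k)$ at no more than $N$ adaptively chosen points, with independent $\omega_k$, and returns a point $X$. It may be randomized. It knows $L$, $\sigma$ and, where relevant, the strong convexity constant $\mu$. It does not observe function values. We write
$$\nu=1+\sigma^2,\qquad \kappa=L/\mu,\qquad R=\|X_0-x^*\|,$$
where $x^*$ is a minimizer if one exists. No constant depends on the dimension, and our algorithms do not need $R$.

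### 3.2 Linear Methods with Multiplicative Noise

Call a method *linear* if $x_k=X_0-\sum_{i<k}h_{k,i}\,g(x_i,\omega_i)$ with deterministic scalars $h_{k,i}$, and $X=x_N$. This includes SGD, Nesterov's method and AGNES, with any schedules and batch sizes.

**Theorem 1** (Linear methods). *For every linear method there is a one-dimensional quadratic instance on which*
$$\mathbb P\big(f(X)-f(x^*)\ge LR^2/16\big)\ge 2^{-14}\min\{\sigma^2,1\}\,N^{-10}.$$

The proof is in Appendix D. A more reliable method must therefore react to what it observes.

### 3.3 The NAVE algorithm

For $\lambda>0$, define the residual $r_\lambda(x;c)=x+\lambda\nabla f(x)-c$. Its unique zero is the proximal point $\operatorname{prox}_\lambda(c)$. We call $x$ a *$(\lambda,\tau)$-step from $c$* if
$$\|r_\lambda(x;c)\|\le\tau\lambda\|\nabla f(x)\|.$$
However large $\lambda$ is, this condition can be tested by estimating the gradient at one point.

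The first routine builds a step of size $\Lambda$ from $O(m)$ steps of size $\lambda=\Lambda/m^2$. It issues *requests*. The answer to a request $c'$ is a pair $(x,v)$, where $x$ should be a step of size $\lambda$ from $c'$ and $v$ should approximate $\nabla f(x)$.

**Algorithm 1: $\mathrm{Merge}(c,\Lambda,m,M)$**, for $m=2^S\ge2$ and $M\in\mathbb N$.

1. Set $\lambda=\Lambda/m^2$ and $c^0=w^0=c$.
2. For $s=0,\dots,S-1$, set $\Lambda_s=4^{-s}\Lambda$, $K_s=2^{S-s}M$ and $x_0=z_0=w^s$. For $0\le k<K_s$, compute
$$\begin{aligned}
y_k&=\tfrac{k}{k+2}x_k+\tfrac2{k+2}z_k,\\
(x_{k+1},v_k)&=\mathrm{Request}\big(y_k+\tfrac\lambda{\Lambda_s}(c^s-y_k)\big),\\
z_{k+1}&=z_k-\tfrac{\lambda(k+1)}8\big(v_k+\tfrac1{\Lambda_s}(x_{k+1}-c^s)\big).
\end{aligned}\tag{1}$$
Then set $w^{s+1}=x_{K_s}$ and $c^{s+1}=\frac14c^s+\frac34w^{s+1}$.
3. Return the first component of $\mathrm{Request}(c^S)$.

Merge issues at most $2Mm$ requests. As in AGNES, the momentum step in (1) is shorter than in Nesterov's method.

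NAVE answers the requests recursively and tests every answer. The test uses the estimator $\mathrm{Median}(x,\theta,J)$ of Lemma 9, which approximates $\nabla f(x)$ to relative accuracy $\theta$ with failure probability at most $e^{-J}$.

**Algorithm 2: $\mathrm{NAVE}_j(c,\Lambda,n,\tau')$.** Set $M=\lceil324/\tau'\rceil$ and $\tau=M^{-3/2}/5$. Return $\mathrm{Merge}(c,\Lambda,m,M)$, with $m$ and the answers chosen as follows.

- **Depth $j=0$.** Let $m$ be the least power of two with $m\ge2n/\sqrt\tau$. Answer $c'$ by $x=c'-\lambda\bar g(c')$ and $v=\bar g(x)$. Each $\bar g$ is the mean of $\lceil16\nu/\tau^2\rceil$ fresh estimates.
- **Depth $j\ge1$.** Let $t=n^{1/(j+2)}$, and let $m$ be the least power of two with $m\ge2t$. Set $K=2Mm$ and $J=\lceil t^j+\log(8K)\rceil$. To answer $c'$, repeat the *attempt*
$$x=\mathrm{NAVE}_{j-1}(c',\lambda,t^{j+1},\tau/4),\qquad v=\mathrm{Median}(x,\tau/\sqrt K,J)$$
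until $\|x+\lambda v-c'\|\le\frac\tau2\lambda\|v\|$. If the requests together need more than $4K$ attempts, stop and return $c$.

**Proposition 2** (NAVE, proximal steps). *Let $j\ge0$, $0<\tau'\le\frac12$, $n\ge1$ and $0<\Lambda\le n^2/L$. Then $\mathrm{NAVE}_j(c,\Lambda,n,\tau')$ always uses at most $C(j,\tau')\,\nu n$ estimates. It returns a $(\Lambda,\tau')$-step from $c$ with probability at least $1-\exp(-n^{j/(j+2)})$.*

A single long step solves the convex problem.

**Theorem 3** (NAVE, convex case). *For every $b\in(0,1)$ there is a constant $C_b$ with the following property. If $n=N/\nu\ge C_b$, there is an algorithm with budget $N$ such that, with probability at least $1-\exp(-n^b)$,*
$$f(X)-f(u)\le\frac{C_bL\|X_0-u\|^2}{n^2}\qquad\text{for all }u\in\mathbb R^d .$$
*If $f$ has a minimizer, then on the same event $\|\nabla f(X)\|\le C_bLR/n^2$.*

Both results are proved in Appendix B. For strongly convex functions, we iterate NAVE inside a trust region, as described in Appendix C.

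**Theorem 4** (NAVE, strongly convex case). *Let $f$ be $\mu$-strongly convex, $\gamma>0$ and $\varepsilon,\delta\in(0,\frac12]$. There is an algorithm with budget*
$$N\le C_\gamma\,\nu\Big(\sqrt\kappa\,\log\frac1\varepsilon+\kappa^\gamma\log\frac1\delta\Big)$$
*such that $\|X-x^*\|\le\varepsilon R$ with probability at least $1-\delta$.*

### 3.4 Limits of Reliability

**Theorem 5** (Lower bound). *Let $\sigma,L,R>0$, $\beta\in(0,\frac12]$ and $n=N/\nu\ge2$. Set $\pi_0=\frac14\exp(-18\beta^2N/\sigma^2)$. In sufficiently high dimension, the following hold for every algorithm with budget $N$.*

1. *On some convex quadratic instance,*
$$\mathbb P\big(f(X)-f(x^*)\ge2^{-22}LR^2\,n^{\beta-2}\big)\ge\pi_0 .$$
2. *For every $\kappa\ge32$, on some $L/\kappa$-strongly convex quadratic instance,*
$$\mathbb P\Big(\|X-x^*\|\ge\tfrac R2\exp\big(-32\,n\,\kappa^{-1/2-\beta/4}\big)\Big)\ge\pi_0 .$$

Letting $\beta\to0$ shows that the order of the objective error in Theorem 3 is optimal, including its dependence on $\sigma$. Positive $\beta$ gives the converse statements on confidence.

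**Corollary 6.** *Fix $\sigma>0$.*

1. *Let $b>0$. A guarantee $\mathbb P\big(f(X)-f(x^*)>CLR^2/n^2\big)\le\exp(-cn^b)$, for some $C,c>0$, all instances and all large $n=N/\nu$, is achievable if and only if $b<1$.*
2. *If Theorem 4 holds with a positive function $\psi(\kappa)$ in place of $\kappa^\gamma$, then $\psi(\kappa)=\Omega(\log^2\kappa)$.*

The proofs are in Appendix D. The table lists budgets up to a constant multiple of $1+\sigma^2$.

| | Convex: $f(X)-f(x^*)\le\varepsilon$ | Strongly convex: $\Vert X-x^*\Vert\le\varepsilon R$ |
|---|---|---|
| AGNES with Markov's inequality | $\sqrt{LR^2/(\varepsilon\delta)}$ | $\sqrt\kappa\log\frac\kappa\varepsilon+\sqrt\kappa\log\frac1\delta$ |
| NAVE, any $\gamma>0$ | $\sqrt{LR^2/\varepsilon}+\log^{1+\gamma}\frac1\delta$ | $\sqrt\kappa\log\frac1\varepsilon+\kappa^\gamma\log\frac1\delta$ |
| Impossible | $\sqrt{LR^2/\varepsilon}+\log\frac1\delta$ | $\sqrt\kappa\log\frac1\varepsilon+o(\log^2\kappa)\log\frac1\delta$ |

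Our constants grow very quickly as $b\to1$ or $\gamma\to0$, and we make no claim about practical performance. At a finer scale, the best failure exponent for error $O(n^{-2})$ remains open between the powers $n^b$ with $b<1$ and $n/\log^2n$. Theorem 5 uses rare large errors and does not cover light-tailed noise.

### 3.5 Geometric Interpretation

Informally, unbiased noise can imitate a relative bias $\theta$ for $n$ samples with probability about $e^{-\theta^2n}$. A momentum loop of length $m$ tolerates $\theta\approx m^{-1/2}$. For a single loop with $m=n$, a harmful bias is therefore not unlikely.

NAVE keeps its outer loops short. Once a long step has passed its test, the errors made in computing it no longer matter. A run can then fail only if many attempts fail, or if a test based on many samples is deceived.

At failure probability $e^{-cn}$, however, an algorithm must cope with a constant bias throughout the run. Such a bias can rotate gradients by a fixed angle, and this rotation lowers the best possible exponent of convergence.

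## References

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.
- E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS, 2020.
- S. Gratton, C. Royer, L. Vicente, Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. IMA J. Numer. Anal., 2018.
- K. Gupta, J. Siegel, S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. NeurIPS, 2024. arXiv:2302.05515.
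- M. Gürbüzbalaban, Y. Syed, N. Aybat. Accelerated gradient methods with biased gradient estimates. arXiv:2509.13628, 2025.
- J. Hermant, M. Renaud, J.-F. Aujol, C. Dossal, A. Rondepierre. Gradient correlation is a key ingredient to accelerate SGD with momentum. ICLR, 2025.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- A. Lobanov, D. Dvinskikh, A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. arXiv:2302.00999, 2023.
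- L. Schulman. Communication on noisy channels: a coding theorem for computation. FOCS, 1992.
- B. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
- C. Yu, J. Lin. Convergence analysis of Nesterov's accelerated gradient descent under relaxed assumptions. arXiv:2610.33761, 2026.

# Appendix

## A Background material and auxiliary results

The three lemmas in this appendix are standard.

**Lemma 7.** *Let $p=\operatorname{prox}_\lambda(c)$ and $r=r_\lambda(x;c)$.*

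1. *$\|x-p\|\le\|r\|$ and $\lambda\|\nabla f(x)-\nabla f(p)\|\le\|r\|$.*
2. *If $\tau\le1$ and $\|r\|\le\frac\tau2\lambda\|\nabla f(p)\|$, then $x$ is a $(\lambda,\tau)$-step from $c$.*
3. *If $x$ is a $(\lambda,\frac12)$-step from $c$, then $f(x)-f(u)\le\|c-u\|^2/(2\lambda)$ for all $u$. Moreover, $\|\nabla f(x)\|\le2\|c-x^*\|/\lambda$ for every minimizer $x^*$.*

*Proof.* We have $r=(x-p)+\lambda(\nabla f(x)-\nabla f(p))$, and the two summands have a non-negative inner product. This gives the first claim. Under the hypothesis of the second claim, the first yields $\|\nabla f(x)\|\ge\frac12\|\nabla f(p)\|$, which suffices. For the third, convexity and $x-c=r-\lambda\nabla f(x)$ give
$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle\le\|\nabla f(x)\|\,\|c-u\|-\tfrac\lambda2\|\nabla f(x)\|^2 .$$
The right side is at most $\|c-u\|^2/(2\lambda)$, and the left side is non-negative for $u=x^*$. ∎

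**Lemma 8.** *Suppose each of at most $T$ successive trials fails with probability at most $q\le1$, given the past. Then at least $k$ of them fail with probability at most $2^Tq^k$.*

*Proof.* Count trials which are not carried out as successes. Take a union bound over the sets of $\lceil k\rceil$ indices. ∎

**Lemma 9.** *There is an estimator $v=\mathrm{Median}(x,\theta,J)$ which uses $J\lceil288\nu/\theta^2\rceil$ estimates and satisfies $\mathbb P(\|v-\nabla f(x)\|>\theta\|\nabla f(x)\|)\le e^{-J}$.*

*Proof.* Form $J$ independent means of $\lceil288\nu/\theta^2\rceil$ estimates each. Around each mean, take the smallest closed ball containing more than half of the means. Let $v$ be a center whose ball has the least radius.

Call a mean good if it is within $\rho=\frac\theta3\|\nabla f(x)\|$ of $\nabla f(x)$. By Chebyshev's inequality, each mean is bad with probability at most $1/32$. By Lemma 8, more than half are good except with probability $2^J32^{-J/2}\le e^{-J}$. In that case, the ball around $v$ has radius at most $2\rho$ and contains a good mean. Hence $\|v-\nabla f(x)\|\le3\rho$. ∎

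## B Convergence proofs: convex case

### B.1 Merging steps

We say that the answers are *$(\lambda,\tau,K)$-accurate* if each answer $(x,v)$ to a request $c'$ is square integrable and
$$\mathbb E'\|r_\lambda(x;c')\|^2\le\tau^2\lambda^2\Gamma^2,\qquad\mathbb E'\|e\|^2\le\tau^2\Gamma^2,\qquad\|\mathbb E'e\|^2\le\frac{\tau^2\Gamma^2}K. \tag{2}$$
Here $\mathbb E'$ is the expectation given all earlier answers, $e=v-\nabla f(x)$ and $\Gamma^2=\mathbb E'\|\nabla f(x)\|^2$. The conditions become weaker when $K$ decreases. We will use them for random answers and also for deterministic ones, where the expectations can be dropped.

**Lemma 10.** *Run $K$ iterations of (1), writing $c,\Lambda$ for $c^s,\Lambda_s$. Assume that $\Lambda\ge2\lambda$, that $\tau\le\frac17$, and that the answers are $(\lambda,\tau,K)$-accurate. With $p=\operatorname{prox}_\Lambda(c)$ and $G=\|\nabla f(p)\|$,*
$$\mathbb E\|x_K-p\|^2\le\frac{48\Lambda}{\lambda K^2}\|x_0-p\|^2+18K\lambda\Lambda\tau^2G^2 .$$

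*Proof.* **Set-up.** The point $p$ minimizes $F=f+\frac1{2\Lambda}\|\cdot-c\|^2$. Let $A_k=\lambda k(k+1)/16$ and $a_k=A_{k+1}-A_k=\lambda(k+1)/8$. Then
$$A_{k+1}y_k=A_kx_k+a_kz_k,\qquad a_k^2\le\lambda A_{k+1}/4 .$$
We use the Lyapunov sequence
$$\mathscr L_k=A_k\big(F(x_k)-F(p)\big)+\tfrac12\|z_k-p\|^2 .$$
Let $r$ and $e$ be the residual and gradient error of the answer $(x_{k+1},v_k)$, and let $D=\nabla F(x_{k+1})$. By (1),
$$z_{k+1}=z_k-a_k(D+e),\qquad\big(1-\tfrac\lambda\Lambda\big)(x_{k+1}-y_k)=r-\lambda D .$$

**Step 1.** Convexity gives
$$A_{k+1}\big(F(x_{k+1})-F(p)\big)-A_k\big(F(x_k)-F(p)\big)\le A_{k+1}\langle D,x_{k+1}-y_k\rangle+a_k\langle D,z_k-p\rangle .$$
We have $\langle D,r-\lambda D\rangle\le\frac1{2\lambda}\|r\|^2-\frac\lambda2\|D\|^2$ and $\frac12\le1-\frac\lambda\Lambda\le1$. Therefore
$$\langle D,x_{k+1}-y_k\rangle\le\tfrac1\lambda\|r\|^2-\tfrac\lambda2\|D\|^2 .$$
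Expand $\frac12\|z_{k+1}-p\|^2$ and use $\frac12a_k^2\|D+e\|^2\le\frac14\lambda A_{k+1}(\|D\|^2+\|e\|^2)$. This yields
$$\mathscr L_{k+1}-\mathscr L_k\le\lambda A_{k+1}\Big(\frac{\|r\|^2}{\lambda^2}+\frac{\|e\|^2}4-\frac{\|D\|^2}4\Big)-a_k\langle e,z_k-p\rangle .$$

**Step 2.** By Young's inequality and (2), the conditional expectation of the last term is at most
$$\frac{\|z_k-p\|^2}{2K}+\frac{Ka_k^2}2\|\mathbb E'e\|^2\le\frac{\mathscr L_k}K+\frac{\lambda A_{k+1}}8\tau^2\Gamma^2 .$$
Consequently,
$$\mathbb E'\mathscr L_{k+1}\le\big(1+\tfrac1K\big)\mathscr L_k+\lambda A_{k+1}\Big(\tfrac{11}8\tau^2\Gamma^2-\tfrac14\mathbb E'\|D\|^2\Big).$$

**Step 3.** Lemma 7 gives $\|x_{k+1}-p\|\le\Lambda\|D\|$, and $\|p-c\|=\Lambda G$. Hence $\|\nabla f(x_{k+1})\|\le2\|D\|+G$, so $\Gamma^2\le8\,\mathbb E'\|D\|^2+2G^2$. Since $11\tau^2\le\frac14$, we obtain
$$\mathbb E'\mathscr L_{k+1}\le\big(1+\tfrac1K\big)\mathscr L_k+3\lambda A_K\tau^2G^2 .$$
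Iterating and using $(1+1/K)^K\le3$,
$$\mathbb E\mathscr L_K\le\tfrac32\|x_0-p\|^2+9K\lambda A_K\tau^2G^2 .$$
Strong convexity of $F$ gives $\|x_K-p\|^2\le2\Lambda\mathscr L_K/A_K$. The claim follows from $A_K\ge\lambda K^2/16$. ∎

**Lemma 11.** *Let $0<\tau'\le\frac12$, $M=\lceil324/\tau'\rceil$ and $\tau=M^{-3/2}/5$. If the answers are $(\lambda,\tau,2Mm)$-accurate, then $\mathrm{Merge}(c,\Lambda,m,M)$ returns a $(\Lambda,\tau')$-step from $c$ with probability at least $\frac34$. In particular, it does so with certainty when the answers are deterministic.*

*Proof.* **Set-up.** Write $|Y|=(\mathbb E\|Y\|^2)^{1/2}$. For $0\le s\le S$, let $p_s=\operatorname{prox}_{\Lambda_s}(c^s)$ and $G_s=\nabla f(p_s)$, where $\Lambda_S=\lambda$. Set
$$G=\|G_0\|,\qquad\delta_s=\frac{|w^{s+1}-p_s|}{\Lambda_s},\qquad\Sigma=\sum_{s<S}\delta_s .$$
These are finite, since the iterates are affine in the answers and proximal maps are Lipschitz.

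**Step 1.** Since $\Lambda_sG_s=c^s-p_s$, we have $r_{\Lambda_{s+1}}(p_s;c^{s+1})=\frac34(p_s-w^{s+1})$. Lemma 7 gives
$$|p_{s+1}-p_s|\le\Lambda_s\delta_s,\qquad|G_{s+1}-G_s|\le3\delta_s. \tag{3}$$
Thus $|G_s|\le G+3\Sigma$ and $|w^{s+1}-p_{s+1}|\le8\Lambda_{s+1}\delta_s$. Initially, $\|w^0-p_0\|=\Lambda G$.

**Step 2.** Apply Lemma 10 to stage $s$, conditionally on the earlier stages. As $K_s=M\sqrt{\Lambda_s/\lambda}$ and $5\sqrt M\tau=1/M$,
$$\delta_s\le\frac7M\,\frac{|w^s-p_s|}{\Lambda_s}+\frac{2^{-(S-s)/2}}M\,|G_s| .$$
Summing over $s$ and using $\sum_{i\ge1}2^{-i/2}<3$, we find
$$M\Sigma\le7G+56\Sigma+3(G+3\Sigma).$$
Since $M\ge130$, this gives $\Sigma\le20G/M$, and hence $|G_S|\le\frac32G$.

**Step 3.** Let $x$ be the point returned by the final request. By (2) and Lemma 7,
$$|\nabla f(x)-G_S|\le\tau|\nabla f(x)|,\qquad|x-p_S|\le\tau\lambda|\nabla f(x)| .$$
The first inequality implies $|\nabla f(x)|\le2G$. Now write $r_\Lambda(x;c)=(x-p_0)+\Lambda(\nabla f(x)-G_0)$ and use (3):
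$$|r_\Lambda(x;c)|\le4\Lambda\Sigma+4\tau\Lambda G\le\frac{81}M\Lambda G\le\frac{\tau'}4\Lambda G .$$
By Markov's inequality, $\|r_\Lambda(x;c)\|\le\frac{\tau'}2\Lambda G$ with probability at least $\frac34$. The second claim of Lemma 7 concludes the proof. ∎

### B.2 NAVE

*Proof of Proposition 2.* We use induction on $j$, for all values of the other parameters simultaneously. Implied constants depend only on $j$ and $\tau'$.

**Step 1: depth zero.** Let $\theta=\tau/4$, so that $L\lambda\le n^2/m^2\le\theta$. Condition on the earlier answers, write $|\cdot|$ for the conditional $L^2$-norm, and set $H=\|\nabla f(c')\|$. Then
$$|\bar g(c')-\nabla f(c')|\le\theta H,\qquad|\nabla f(x)-\nabla f(c')|\le L\lambda|\bar g(c')|\le2\theta H .$$
In particular, $\Gamma\ge\frac34H$. The residual is $\lambda(\nabla f(x)-\bar g(c'))$, so its $L^2$-norm is at most $3\theta\lambda H\le\tau\lambda\Gamma$.

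The estimate $v$ uses fresh samples, so $\mathbb E'e=0$ and $|e|\le\theta\Gamma$. Square integrability follows inductively from the linear growth of $\nabla f$. Thus (2) holds.

By Lemma 11, the failure probability is at most $\frac14\le e^{-1}$. There are $O(n)$ requests, and each costs $O(\nu)$ estimates.

**Step 2: cost at depth $j\ge1$.** Here $K=O(t)$ and $J=O(t^j)$. Since $\lambda\le(t^{j+1})^2/L$, the induction hypothesis applies to the recursive calls. Each call costs $O(\nu t^{j+1})$. Given the past, it fails with probability at most
$$\exp\big(-(t^{j+1})^{(j-1)/(j+1)}\big)=\exp(-t^{j-1}).$$
Each median costs $O(\nu KJ)=O(\nu t^{j+1})$. With at most $4K$ attempts, the total cost is $O(\nu t^{j+2})=O(\nu n)$.

**Step 3: the test.** Let $\theta=\tau/\sqrt K\le\tau/8$. Suppose the median in an attempt is accurate, that is, $\|v-\nabla f(x)\|\le\theta\|\nabla f(x)\|$. If the recursive call succeeded, then
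$$\|x+\lambda v-c'\|\le\big(\tfrac\tau4+\theta\big)\lambda\|\nabla f(x)\|\le\frac{3\tau}{8(1-\theta)}\lambda\|v\|\le\tfrac\tau2\lambda\|v\|,$$
so the attempt passes the test. Conversely, if the attempt passes, then
$$\|r_\lambda(x;c')\|\le\big(\tfrac\tau2(1+\theta)+\theta\big)\lambda\|\nabla f(x)\|\le\tau\lambda\|\nabla f(x)\| .$$
The accepted pair therefore satisfies the deterministic form of (2), whether or not the recursive call succeeded.

**Step 4: failure probability.** Let $\mathcal E$ be the event that all medians at depth $j$ are accurate and fewer than $3K$ recursive calls fail.

On $\mathcal E$, fewer than $3K$ attempts are rejected, so all requests are answered within $4K$ attempts. For each outcome in $\mathcal E$, the accepted pairs form a deterministic sequence of $(\lambda,\tau,K)$-accurate answers. Merge is a deterministic function of its answers. Lemma 11, applied to that sequence, shows that the output is a $(\Lambda,\tau')$-step.

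Finally, $\log16<2.8$ and $K\ge10t$. Lemmas 8 and 9 give
$$\mathbb P(\mathcal E^c)\le4Ke^{-J}+2^{4K}e^{-3Kt^{j-1}}\le\tfrac12e^{-t^j}+e^{-2t^j}\le e^{-t^j}.$$
Since $t^j=n^{j/(j+2)}$, the induction is complete. ∎

*Proof of Theorem 3.* Choose $j$ with $j/(j+2)>b$ and set $n'=n/C(j,\frac12)$. If $C_b$ is large enough, then $n'\ge1$ and $(n')^{j/(j+2)}\ge n^b$. Return $X=\mathrm{NAVE}_j(X_0,(n')^2/L,n',\frac12)$. Proposition 2 and the third claim of Lemma 7 give both bounds. ∎

## C Convergence proofs: strongly convex case

*Proof of Theorem 4.* **Set-up.** Choose $j\ge1$ with $1/(j+2)\le\gamma$. Set
$$n=\max\{40^3,\sqrt{8\kappa}\},\qquad h=n^{j/(j+2)}\ge40,\qquad\Phi(c)=\mathrm{NAVE}_j(c,8/\mu,n,\tfrac12).$$
A call to $\Phi$ costs $O(\nu\sqrt\kappa)$ and fails with probability at most $e^{-h}$. If it succeeds, strong convexity and Lemma 7 give
$$\|\Phi(c)-x^*\|\le\tfrac1\mu\|\nabla f(\Phi(c))\|\le\tfrac14\|c-x^*\|. \tag{4}$$

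Let $T=\lceil2\log_2(4/\varepsilon)+28h^{-1}\log(1/\delta)\rceil$. The algorithm first takes $\rho$ to be a median of $T$ independent values of $\|\Phi(X_0)-X_0\|$. If $\rho=0$, it returns $X_0$. Otherwise it starts at $c=X_0$ and performs $T$ updates, each with one fresh call to $\Phi$:
$$(c,\rho)\leftarrow\begin{cases}(\Phi(c),\rho/2)&\text{if }\|\Phi(c)-c\|\le\rho,\\(c,2\rho)&\text{otherwise.}\end{cases}$$
It returns the final $c$.

**Step 1.** Let $\Delta=\|c-x^*\|$ and $\Psi=\max\{\rho,9\Delta^2/\rho\}$, so that $\Psi\ge3\Delta$. We distinguish three cases.

- If a successful call is accepted, $\Psi$ is at least halved by (4).
- If a successful call is rejected, then $\rho<\frac54\Delta$ by (4). Thus $2\rho\le9\Delta^2/(2\rho)$, and $\Psi$ is again at least halved.
- After an unsuccessful call, the new value of $\Psi$ is at most $\max\{2\rho,18(\Delta+\rho)^2/\rho\}\le64\Psi$.

**Step 2.** By Lemma 8, fewer than $T/14$ of the at most $2T$ calls fail, except with probability
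$$4^Te^{-hT/14}\le e^{-hT/28}\le\delta .$$
On this event, the initial radius lies in $[\frac34R,\frac54R]$. This settles the case $R=0$. Otherwise, initially $\Psi\le12R$, and Step 1 gives
$$\|X-x^*\|\le4R\cdot2^{-T+7T/14}\le\varepsilon R .$$
The total cost is $O(\nu nT)$. Since $n/h=n^{2/(j+2)}=O(\kappa^\gamma)$, this is the stated budget. ∎

## D Proofs of the lower bounds

### D.1 Linear methods

*Proof of Theorem 1.* By rescaling, take $L=1$, $X_0=1$ and $x^*=0$. Consider $f(x)=sx^2/2$ with estimates $\xi_ix_i$, where the $\xi_i$ are independent with mean $s$. Then $X=Q(\xi_0,\dots,\xi_{N-1})$ for a polynomial $Q$ which is affine in each variable. The polynomial $P(s)=Q(s,\dots,s)$ has degree at most $N$, and $P(0)=1$.

If $|P(\frac12)|\ge\frac12$, exact gradients with $s=\frac12$ already give $f(X)\ge\frac1{16}$. Otherwise $\|P'\|_\infty\ge1$, where norms are taken on $[0,\frac12]$.

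For a polynomial $T$ with $T(0)=0$, Markov's polynomial inequality gives
$$\|T(s)/s\|_\infty\le\|T'\|_\infty\le4(\deg T)^2\|T\|_\infty .$$
Applying this to $sP'$ and $s^2P'$, we find $s\in(0,\frac12]$ with $s^2|P'(s)|\ge1/(64N^4)$. Hence $s^2|\partial_iQ(s,\dots,s)|\ge1/W$ for some $i$, where $W=64N^5$.

Let $p=\min\{\sigma^2,1\}/W^2$. Let each $\xi_k$ equal $s(1\pm W)$ with probability $p/2$ for each sign, and $s$ otherwise. This noise is admissible. If only $\xi_i$ differs from $s$, then $X=P(s)\pm sW\partial_iQ(s,\dots,s)$. For one of the signs, $|X|\ge1/s$ and $f(X)\ge1$. This event has probability $\frac p2(1-p)^{N-1}\ge\frac p4$. ∎

### D.2 Arbitrary algorithms

The following variant of the construction of Vasin and Gasnikov (2026) has a short direct proof.

**Lemma 12.** *Let $\beta\in(0,\frac12]$, $t\in[\frac12,1)$ and $\ell\in\mathbb N$. Set $\mu=t^{-1}\big(\frac{1-t}2\big)^{2-\beta}$, so that $\frac14(1-t)^{2-\beta}\le\mu\le\frac14$. There are $d_0\ge\ell$, a unit vector $u\in\mathbb R^{d_0}$, a matrix $A$ and a symmetric matrix $H$ with the following properties.*

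1. *$\mu I\preceq H\preceq2I$, $\|A-\mu I\|\le1$, and $\|(A-H)w\|\le2\beta\|Hw\|$ for all $w$.*
2. *For $i\le\ell$, the space $V_i=\operatorname{span}\{Au,\dots,A^iu\}$ is spanned by the first $i$ coordinate vectors.*
3. *$\operatorname{dist}(u,V_\ell)\ge t^\ell$.*

*Proof.* Define $a(\zeta)=\mu-\zeta^{-1}\big(\frac{1-\zeta}2\big)^{2-\beta}$ with the principal branch. Then $a(t)=0$, and
$$a(e^{i\varphi})=\mu+\sin^{2-\beta}(\varphi/2)\,e^{i\beta(\pi-\varphi)/2},\qquad0\le\varphi\le2\pi .$$
On the unit circle we therefore have $|a-\mu|\le1$, $\operatorname{Re}a\in[\mu,2]$ and
$$|\operatorname{Im}a|\le\tan(\beta\pi/2)\operatorname{Re}a\le2\beta\operatorname{Re}a .$$

For $0\le k\le\ell$, the function $\zeta^\ell a(\zeta)^k$ is holomorphic in the unit disc and continuous on its closure. Its value at $t$ is its average over the circle against the Poisson kernel. By Carathéodory's theorem, a finitely supported probability measure has the same $\ell+1$ averages. Thus there are points $\zeta_l$ on the circle and weights $w_l\ge0$ with sum one such that
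$$\sum_lw_l\,\zeta_l^\ell\,P(a(\zeta_l))=t^\ell P(0)\qquad\text{whenever }\deg P\le\ell .$$

Set $A=\operatorname{diag}(a(\zeta_l))$, $H=\operatorname{diag}(\operatorname{Re}a(\zeta_l))$ and $u=(\sqrt{w_l})_l$. Regard the underlying complex space as a real Euclidean space. The first property is immediate. By Cauchy–Schwarz, $\|P(A)u\|\ge t^\ell$ whenever $P(0)=1$ and $\deg P\le\ell$, which gives the third.

Since $A$ is invertible, a linear dependence among $Au,\dots,A^\ell u$ would give such a polynomial with $P(A)u=0$. These vectors are therefore independent. Gram–Schmidt provides coordinates with the second property. ∎

*Proof of Theorem 5.* **Set-up.** By rescaling, take $L=2$, $R=1$ and $X_0=0$. Apply Lemma 12 with $\ell=\lfloor4n\rfloor$ and a value of $t$ to be chosen in Step 4.

Let $\iota:\{1,\dots,d_0\}\to\{1,\dots,d\}$ be a uniformly random injection. Let $U$ be the isometry which maps coordinate $i$ to coordinate $\iota(i)$. Set $x^*=Uu$ and
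$$\hat H=\mu I+U(H-\mu I)U^T,\qquad\hat A=\mu I+U(A-\mu I)U^T .$$
The objective $f(x)=\frac12\langle\hat H(x-x^*),x-x^*\rangle$ is $2$-smooth and $\mu$-strongly convex. It satisfies
$$\|\hat A(x-x^*)-\nabla f(x)\|\le2\beta\|\nabla f(x)\| .$$

**Step 1: a misleading vector field.** Let $\eta=\beta\mu t^\ell/3$. Let $j(x)$ be the largest $i$ with $|x_{\iota(i)}|>\eta\|x\|/\sqrt{d_0}$, or zero if there is none. If $\Pi_j$ denotes the projection onto the first $j$ coordinates, then $\|(I-\Pi_{j(x)})U^Tx\|\le\eta\|x\|$. Define
$$h(x)=\mu x+U\big[(A-\mu I)\Pi_{j(x)}U^Tx-Au\big]\qquad\text{if }j(x)\le\ell,$$
and $h(x)=\nabla f(x)$ otherwise.

Suppose $j(x)\le\ell$ and let $\Delta=\|x-x^*\|$. Lemma 12 gives $\Delta\ge t^\ell-\eta\|x\|\ge t^\ell-\eta(1+\Delta)$. Since $\eta\le t^\ell/3$, it follows that
$$j(x)\le\ell\quad\Longrightarrow\quad\|x-x^*\|\ge t^\ell/2. \tag{5}$$
In this case $\|x\|\le3\Delta/t^\ell$, so
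$$\|h(x)-\hat A(x-x^*)\|\le\eta\|x\|\le\beta\mu\Delta\le\beta\|\nabla f(x)\| .$$
Thus $\|h-\nabla f\|\le\theta\|\nabla f\|$ everywhere, with $\theta=3\beta$.

**Step 2: an unbiased oracle.** Let $s=\min\{\sigma^2,1\}$, $q=(1+s)/\nu\le1$ and $p=\theta^2/(s+\theta^2)$. The estimator has three types of outcome:
$$g=\begin{cases}0&\text{with probability }1-q\quad\text{(empty)},\\ h/q&\text{with probability }q(1-p)\quad\text{(ordinary)},\\ \big(h+(\nabla f-h)/p\big)/q&\text{with probability }qp\quad\text{(rare)}.\end{cases}$$
It is admissible, because $\mathbb Eg=\nabla f$ and
$$\mathbb E\|g\|^2=\frac1q\Big(\|\nabla f\|^2+\frac{1-p}p\|\nabla f-h\|^2\Big)\le\nu\|\nabla f\|^2 .$$
Since $q/s\le2/\sigma^2$, the probability that none of the $N$ outcomes is rare is
$$(1-qp)^N\ge(1-p)^{qN}\ge e^{-qN\theta^2/s}\ge e^{-18\beta^2N/\sigma^2}=4\pi_0 .$$
Given this, the expected number of ordinary outcomes is at most $qN\le2n$. By Markov's inequality, the event $\mathcal E$ of no rare and at most $\ell$ ordinary outcomes has probability at least $2\pi_0$.

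**Step 3: one coordinate at a time.** Fix the random seed of the algorithm and a sequence of outcome types in $\mathcal E$. Both are independent of $\iota$. Let $y_1,\dots,y_k$, with $k\le\ell$, be the queries which receive ordinary outcomes, and let $y_{k+1}=X$. We claim that, with probability at least $\frac12$ over $\iota$, we have $j(y_i)\le i-1$ for all $i$.

If $i\le k$ and $j(y_i)\le i-1$, the bracket defining $h(y_i)$ lies in $V_i$. Then $h(y_i)$ can be computed from $y_i$ and $\iota(1),\dots,\iota(i)$. Consequently, as long as the claim holds before index $i$, the point $y_i$ agrees with a fixed function of $\iota(1),\dots,\iota(i-1)$.

At most $d_0/\eta^2$ coordinates of that point exceed the threshold in the definition of $j$. Given $\iota(1),\dots,\iota(i-1)$, each later value of $\iota$ is uniform on at least $d-\ell$ indices. The first violation therefore occurs at index $i$ with probability at most $d_0^2/(\eta^2(d-\ell))$. For large $d$, a union bound over $i\le\ell+1$ proves the claim.

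By (5), $\|X-x^*\|\ge\frac12t^\ell$ with probability at least $\pi_0$, averaged over $\iota$. Hence, for some fixed $\iota$,
$$\mathbb P\big(\|X-x^*\|\ge\tfrac12t^{4n}\big)\ge\pi_0 .$$

**Step 4: choice of $t$.** For the first statement, take $t=1-1/n$. Then $t^{4n}\ge2^{-8}$ and $\mu\ge n^{\beta-2}/4$. On the event above,
$$f(X)-f(x^*)\ge\tfrac\mu2\,2^{-18}\ge2^{-22}Ln^{\beta-2}.$$
For the second, define $t\ge\frac12$ by $(1-t)^{2-\beta}=8/\kappa$. Then $\mu\ge L/\kappa$, and
$$1-t\le(8/\kappa)^{1/2+\beta/4}\le4\kappa^{-1/2-\beta/4}.$$
The inequality $t\ge e^{-2(1-t)}$ completes the proof. ∎

*Proof of Corollary 6.* **First claim.** Theorem 3 covers $b<1$. For the converse, assume $C\ge1$ and take $\beta=\log(2^{23}C)/\log n$, which is at most $\frac12$ for large $n$. By Theorem 5, on some instance the error exceeds $CLR^2/n^2$ with probability at least $\frac14\exp(-C'n/\log^2n)$. Here $C'$ depends only on $C$ and $\sigma$. This rules out every $b\ge1$.

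**Second claim.** Let $C\ge1$ be the constant in the assumed budget. Take $\beta=4\log(128C)/\log\kappa$, which is at most $\frac12$ for large $\kappa$. For small $\varepsilon$, choose $\delta$ such that $\psi(\kappa)\log\frac1\delta=\sqrt\kappa\log\frac1\varepsilon$.

Then $n\le2C\sqrt\kappa\log\frac1\varepsilon$, so the distance in the second part of Theorem 5 is at least $\frac12\sqrt\varepsilon R>\varepsilon R$. Therefore
$$\delta\ge\frac14\exp\Big(-\frac{36C\nu\beta^2}{\sigma^2}\,\psi(\kappa)\log\frac1\delta\Big).$$
Letting $\varepsilon\to0$, and hence $\delta\to0$, gives $\psi(\kappa)\ge\sigma^2/(36C\nu\beta^2)=\Omega(\log^2\kappa)$. ∎
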